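# Width and Shape of the Total Variation Phase Transition for Sparse Random Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies total variation (TV) minimization from noiseless Gaussian measurements. The signal has length $n$ and has $s$ jumps, with uniformly random locations and independent fair signs. We assume that $s\to\infty$ and $s=o(n)$. For a fixed signal, the phase transition is known to have width at most of the order of the square root of its location. We determine the limiting shape of the transition for the random signal and show that it can be far wider. For $\log n\log\log n\ll s\ll\sqrt n$, it follows the heavy-tailed Landau law on the scale $\pi s/\sqrt{12\log s}$. In that range, the failure probability with $m$ measurements is asymptotic to $\pi^2s^2/(3m^2)$ when $s\log n\ll m\ll\sqrt n$. For $\sqrt n\ll s\ll n$, the transition is Gaussian on the scale $(\pi^2/6)\sqrt{n/\log(n/s)}$. These laws limit the accuracy of any recovery guarantee that depends only on $n$ and $s$, such as that of Daei, Haddadi and Amini.

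## I. Introduction

Compressed sensing aims to reconstruct a structured vector $x\in\mathbb R^n$ from $Ax\in\mathbb R^m$, where $m<n$. For a piecewise constant vector, the standard method is TV minimization:

$$
\mathsf P_{\rm TV}:\qquad \min_{z\in\mathbb R^n}\|\Omega z\|_1\quad\text{s.t.}\quad Az=Ax,\qquad (\Omega z)_i=z_i-z_{i+1}.
$$

Let $A$ have independent standard Gaussian entries, and let $\Omega x$ have $s$ nonzero entries, called jumps. The noiseless case of the theorem of Daei, Haddadi and Amini [1] states that

$$
\mathbb P(\text{failure})\le e^{-u^2/2}\quad\text{whenever } u>0 \text{ and } m>\big(\sqrt{\bar\Psi}+u\big)^2+1, \tag{1}
$$

where $\bar\Psi=n-\frac{3(n-1-s)^2}{\pi(2n+s-4)}$. They propose $\bar\Psi$ as an approximation to the curve $\Psi$ on which recovery has probability $1/2$. They test it in an experiment that draws new jump locations in every trial.

This describes the transition by $n$ and $s$ alone. For $\ell_1$ minimization nothing is lost by doing so, because all vectors with $s$ nonzero entries have congruent descent cones. For TV minimization the cones differ, and the experiment averages over many different transitions.

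We analyze this experiment for $1\ll s\ll n$, taking the jump signs to be independent and fair. We find the location, the width and the limiting shape of its transition, and the failure probability in two ranges above it. Once $s\gg\log n\log\log n$, the shape is set by the narrow peaks and valleys of the signal, and the randomness of $A$ is negligible. In particular, (1) becomes false if $\bar\Psi$ is lowered to the true curve $\Psi$, even on average over the signal.

### A. Related Works

For a fixed signal, Amelunxen et al. [2] located the transition at the statistical dimension $\delta$ of the descent cone, within a window $O(\sqrt\delta)$. Goldstein, Nourdin and Peccati [3] proved that its profile is Gaussian under a variance condition.

Donoho, Johnstone and Montanari [4] split the TV denoising risk over the constant pieces of the signal and computed curves numerically for $s$ proportional to $n$. Zhang et al. [5] connected this risk to $\delta$ through the weak decomposability condition of Foygel and Mackey [6]. We use both ideas. A signal-dependent lower bound on $\delta$ is given in [7].

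Cai and Xu [8] showed that the worst signals need about $\sqrt{ns}$ measurements, up to a logarithm. Genzel, März and Seidel [9] showed that $O(s\log^2n)$ suffice for well separated jumps. Random jumps are not well separated, and for $s\ll\sqrt n$ their bound becomes $O(s^2\log^2n)$. Reciprocal lengths of constant pieces, which are central here, also appear in the denoising bounds of [10], [11].

The constant $\pi^2/24$ in Lemma 2 is the energy constant of the Brownian taut string. It was introduced by Lifshits and Setterqvist [12] and evaluated by Lifshits and Podchishchailov [13]. We borrow from [13] the use of truncated variation. To our knowledge, neither the width nor the profile of the transition for random jumps has been determined before.

### B. Outline of the paper

Section II collects the facts from convex geometry that we need. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

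### C. Notation

The letters $c,C$ denote positive absolute constants that may change from line to line, and $g$ is a standard Gaussian vector. We write $u_+=\max(u,0)$ and $\log_+u=\log\max(u,1)$. The relations $a\ll b$ and $a\sim b$ mean $a/b\to0$ and $a/b\to1$. The symbols $O_P,o_P$ denote orders in probability. All limits are taken with

$$
s\to\infty,\qquad s/n\to0 .
$$

Throughout,

$$
\Lambda=\log\min(s,n/s),\qquad \lambda=\frac{s^2}{2n},\qquad \sigma=\frac{\pi s}{\sqrt{12\Lambda}} .
$$

## II. Convex Geometry

### A. Descent Cones

Let $\mathcal S\ne\emptyset$ be the support of $\Omega x$. The subdifferential of $\|\Omega\cdot\|_1$ at $x$ is

$$
\mathcal K=\{\Omega^Tw:\ \|w\|_\infty\le1,\ w_i=\operatorname{sgn}(\Omega x)_i\text{ for }i\in\mathcal S\}.
$$

The descent cone is $\mathcal D=\{h:\langle z,h\rangle\le0\text{ for all }z\in\mathcal K\}$. It is not a subspace, and its polar is $\mathcal D^\circ=\bigcup_{t\ge0}t\mathcal K$.

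We say that $\mathsf P_{\rm TV}$ succeeds if $x$ is its only solution, which means $\mathcal D\cap\ker A=\{0\}$. Reveal Gaussian rows one at a time, and let $M$ be the number of rows at the first success. The failure probability with $m$ measurements is then $\mathbb P(M>m)$.

### B. Statistical Dimension

Each closed convex cone $\mathcal C$ has an intrinsic volume random variable $V$, such that the squared norm of the projection $\mathcal P_{\mathcal C}g$ is chi-squared with $V$ degrees of freedom [14]. The statistical dimension is $\delta=\mathbb EV=\mathbb E\operatorname{dist}^2(g,\mathcal C^\circ)$, and

$$
\operatorname{Var}\|\mathcal P_{\mathcal C}g\|^2=\operatorname{Var}V+2\delta. \tag{2}
$$

We use four published facts.

- **(F1)** For fixed $x$ and $\mathcal C=\mathcal D$, we have $\mathbb P(V>m)\le\mathbb P(M>m)\le\mathbb P(V\ge m)$. This is the Crofton formula combined with interlacing [2, Sec. 5].
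- **(F2)** $\mathbb P(|V-\delta|\ge u)\le C\exp(-cu^2/(\delta+u))$ for $u>0$ [2, Thm. 6.1].
- **(F3)** If a sequence of cones has $\delta\to\infty$ and $\liminf\operatorname{Var}V/\delta>0$, then $(V-\delta)/\sqrt{\operatorname{Var}V}$ converges in law to $\mathcal N(0,1)$ [3, Thm. 1.1].
- **(F4)** For the cone $\{u_1\ge\dots\ge u_K\ge0\}$, $V$ is a sum of independent Bernoulli variables with means $1/(2k)$, $1\le k\le K$ [15]. For a product of cones, $V$ is the independent sum over the factors [2].

We also need a simple observation. For closed convex sets $\mathcal C_1\subset\mathcal C_2$, put $X=\operatorname{dist}^2(g,\mathcal C_1)-\operatorname{dist}^2(g,\mathcal C_2)$. Then $\|\nabla X\|^2=4\|\mathcal P_{\mathcal C_1}g-\mathcal P_{\mathcal C_2}g\|^2\le4X$, so the Gaussian Poincaré inequality gives

$$
\operatorname{Var}X\le4\,\mathbb EX. \tag{3}
$$

## III. Main Result

Let $\mathcal S$ be a uniformly random $s$-subset of $\{1,\dots,n-1\}$. Give the jumps independent fair signs and arbitrary nonzero magnitudes, and draw $A$ independently. Probabilities refer to both $x$ and $A$. Let $\Psi$ be the least $m$ with $\mathbb P(M\le m)\ge1/2$.

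**Theorem 1.** *Let $s\to\infty$ and $s/n\to0$. Then*

$$
\Psi=s\Big[\log\frac ns+\pi\sqrt{\frac\Lambda3}-\frac12\log\Lambda\Big]+O\big(s+\sqrt{s\log n}\big). \tag{4}
$$

*Suppose also that $\lambda\to\lambda_0\in[0,\infty]$, and define $Z$ as follows.*

- *If $\lambda_0=0$, then $Z$ has the Landau law, $\mathbb Ee^{iuZ}=\exp(-\frac\pi2|u|-iu\log|u|)$.*
- *If $0<\lambda_0<\infty$, then $Z=\sum_{l\ge1}(N_l-\lambda_0)/(\lambda_0l)$, where the $N_l$ are independent Poisson variables of mean $\lambda_0$.*
- *If $\lambda_0=\infty$, then $Z$ has the law $\mathcal N(0,\pi^2/(6\lambda))$.*

*Put $\Theta=\sqrt{s\log(n/s)}\,\zeta+\sigma Z$, where $\zeta$ is standard normal and independent of $Z$. Then*

$$
\sup_m\Big|\mathbb P(M\le m)-\mathbb P\big(\Theta-\operatorname{median}(\Theta)\le m-\Psi\big)\Big|\to0 .
$$

**Theorem 2.** *Let $s\to\infty$ and $s/n\to0$.*

*(i) Suppose that $s\gg\log n\log\log n$ and $m=\Psi+\Delta$, with $\Delta\gg\sigma$ and $m\ll\sqrt n$. Then*

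$$
\mathbb P(M>m)\sim\Big(\frac\Delta\sigma+\frac{3\Delta^2}{\pi^2s^2}\Big)^{-1}.
$$

*If in addition $m\gg\Psi$, this is asymptotic to $\pi^2s^2/(3m^2)$.*

*(ii) Suppose that $m\gg\max(\Psi,\sqrt n)$ and $\limsup m/\sqrt{ns}<\pi\sqrt{2/3}$. Then*

$$
\log\mathbb P(M>m)\sim-\frac{3m^2}{\pi^2n}\log\frac ms .
$$

**Corollary.** *Let $\Psi^\sharp$ be the infimum of the numbers that can replace $\bar\Psi$ in (1) when the failure probability is averaged over the random signal. If $s\to\infty$ and $s/n\to0$, then $\Psi^\sharp\sim\pi\sqrt{2ns/3}$. In particular, $\Psi^\sharp/\Psi\to\infty$.*

**Proof sketch.** Call a maximal constant piece of $x$ a plateau. At the relevant values of $t$, the quantity $\mathbb E\operatorname{dist}^2(g,t\mathcal K)$ is close to

$$
t^2W+\frac{\pi^2n}{24t^2}+2s\log t,
$$

where $W$ is essentially the sum of $4/\text{length}$ over the plateaus that are local extrema. A narrow extremum pushes the best $t$ down. Since all plateaus share one $t$, this raises the cost of the whole signal. Reciprocal lengths have a tail of index one, which produces the Landau law. The error in the formula above exceeds the width of the transition, so we show separately that this error is almost deterministic.

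The details are in the Appendix.

**Remark.** For $s=o(n)$ we have $\bar\Psi\sim(1-\frac3{2\pi})n$, whereas $\Psi=o(n)$. So the bound of [1] is not asymptotically sharp in this range. For $s\ll n/\log^2n$, this much already follows from [8].

### A. Discussion

By Theorem 1, the number of additional measurements needed to raise the success probability from $1/4$ to $3/4$ has exact order

$$
\sqrt{s\log(n/s)}+\frac{\min(s,\sqrt n)}{\sqrt\Lambda}. \tag{5}
$$

No function of $(n,s)$ can predict $M$ to a smaller order of error. The first term is the usual width $\sqrt\Psi$, caused by the matrix. The second is caused by the signal. At $s\asymp\sqrt n$ it has order $\Psi/\log^{3/2}n$, so the width is within a polylogarithmic factor of the threshold itself.

The experiment in [1] does not specify the law of the jump values. Fair signs are our assumption, and they matter: a monotone signal has no interior extrema.

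## IV. Examples

Comparing the two terms of $\Theta$ gives four regimes. Each limit law is centered at its median.

| Number of jumps | Scale of $M-\Psi$ | Limit law |
|---|---|---|
| $1\ll s\ll\log n\log\log n$ | $\sqrt{s\log n}$ | standard normal |
| $\log n\log\log n\ll s\ll\sqrt n$ | $\pi s/\sqrt{12\log s}$ | Landau |
| $s\sim\sqrt{2\lambda_0n}$ | $\pi s/\sqrt{12\log s}$ | Poisson series $Z$ |
| $\sqrt n\ll s\ll n$ | $\frac{\pi^2}6\sqrt{n/\log(n/s)}$ | standard normal |

For instance, let $s=\lfloor n^{1/3}\rfloor$ and take $m=2\Psi$. A fixed signal with $\delta\le\Psi$ fails with probability at most $Ce^{-c\Psi}$, by (F1) and (F2). The random signal fails with probability asymptotic to $3\pi^2/(4\log^2n)$, by Theorem 2(i).

These are consequences of the theorems and not simulation results. Several relative errors in the proofs decay only logarithmically, so we make no claim about small $n$.

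## V. Conclusion

For $1\ll s\ll n$ jumps with random locations and fair signs, we have determined the limiting profile of the one-dimensional TV phase transition. Its width is given by (5), and a guarantee of the form (1) cannot be centered at the true curve. We have not treated noisy measurements, images, or $s$ proportional to $n$.

## Appendix: Proofs

Let $\alpha_1,\dots,\alpha_s$ be the signs of the jumps, and put $\alpha_0=\alpha_{s+1}=0$. Let $L_0,\dots,L_s$ be the plateau lengths, and set $\kappa_j=(\alpha_j-\alpha_{j+1})^2/4$. The lengths form a uniformly random composition of $n$. The variables $\kappa_1,\dots,\kappa_{s-1}$ are independent fair bits, independent of the lengths, and $\kappa_0=\kappa_s=1/4$. Define

$$
W=\sum_{j=0}^s\frac{4\kappa_j}{L_j},\qquad Y=\frac W{4\lambda},\qquad B=\sum_{j=0}^s\Big(1+\log_+\frac n{sL_j}\Big).
$$

We always have $\lambda Y\le s$ and $s\le B\le Cs\log(n/s)$. Write $\delta$ for the statistical dimension of $\mathcal D$, and put $R(t)=\mathbb E_g\operatorname{dist}^2(g,t\mathcal K)$. Both depend on $x$. Finally, put $\omega=\min(1,\lambda^{-1/2})$ and $r_n=(s/n)^{1/4}+1/s$. From the definition of $\Lambda$,

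$$
\Lambda/\sqrt s=o(\omega),\qquad r_n\Lambda\to0. \tag{6}
$$

### A. Proof of Theorem 1

We use three lemmas, proved in Appendices C, D and E. The symbols $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the model in which the lengths are instead independent geometric variables on $\{1,2,\dots\}$ with parameter $p=(s+1)/n$.

**Lemma 1.**

*(a) $\mathbb Ee^{B/4}\le e^{Cs}$. For square-integrable functions $f_j=f_j(L_j,\kappa_j)$,*

$$
\mathbb E\Big(\sum_j(f_j-\tilde{\mathbb E}f_j)\Big)^2\le C\sum_j\tilde{\mathbb E}f_j^2 .
$$

*(b) If $\lambda\to\lambda_0\in[0,\infty]$, there are constants $b_n=\Lambda+O(1)$ such that $(Y-b_n)/\omega$ and $Z/\omega$ have the same limit law.*

*(c) If $y\to\infty$ and $\lambda y\to0$, then $\mathbb P(Y>\Lambda+y)\sim1/y$ and $\mathbb P(Y<\Lambda-y)=o(1/y)$.*

*(d) If $k\to\infty$, $k\gg\lambda\log(n/s)$ and $\limsup k/s<1$, then $\log\mathbb P(\lambda Y\ge k)\sim-k\log(k/\lambda)$.*

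**Lemma 2.** *We have $R(t)=t^2W+\sum_jG_j(t)$, where $G_j$ depends only on $(L_j,\kappa_j)$. Each $G_j$ is convex and nonincreasing, is differentiable for $t>0$, and takes values in $[0,L_j]$. There are a function $\gamma$ and an absolute constant $C_0$ such that, for $t\ge1$,*

$$
\frac{\pi^2}{24(t+C_0)^2}\le\gamma(t)\le\frac{\pi^2}{24t^2}, \tag{7}
$$

$$
-C\Big(1+\log_+\frac{t^2}{L_j}\Big)\le G_j(t)-\gamma(t)L_j-(|\alpha_j|+|\alpha_{j+1}|)\log t\le C. \tag{8}
$$

**Lemma 3.** *For an absolute constant $C_1$,*

$$
\inf_{t\ge0}\big[R(t)-C_1t\sqrt W\big]\le\delta\le\inf_{t\ge0}R(t).
$$

By passing to subsequences, we may assume that $\lambda\to\lambda_0$ in the proof of (4) as well.

*Step 1: a coarse estimate for every signal.* Put $G=\sum_jG_j$. Summing (8) gives, for $t\ge1$,

$$
-CB-Cs\log_+(t^2s/n)\le G(t)-n\gamma(t)-2s\log t\le Cs. \tag{9}
$$

Suppose that $Y\ge1$, and set

$$
t_Y^2=\frac{\pi n}{s\sqrt{48Y}},\qquad \Gamma=t_Y^2W=\frac{\pi^2n}{24t_Y^2}=\pi s\sqrt{Y/12}.
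$$

Since $1\le Y\le2n/s$, we have $c(n/s)^{1/4}\le t_Y\le(n/s)^{1/2}$. By (7) and (9),

$$
R(t_Y)\le2\Gamma+2s\log t_Y+Cs. \tag{10}
$$

For $t\ge0$, put $z=(\max(t,1)+C_0)/t_Y$. We use (7) and (9), together with $G(t)\ge G(1)$ when $t<1$, to get

$$
\begin{aligned}
R(t)-C_1t\sqrt W&\ge\Gamma(z^2+z^{-2})+2s\log t_Y-Cz\Big(\frac{\Gamma}{t_Y}+\sqrt\Gamma\Big)-Cs|\log z|-CB\\
&\ge2\Gamma+2s\log t_Y+\frac\Gamma2(z-z^{-1})^2-C(B+r_n\Gamma).
\end{aligned} \tag{11}
$$

For the second line, note that $z-1$ and $|\log z|$ are at most $|z-z^{-1}|$, and that $s+\Gamma/t_Y+\sqrt\Gamma\le C(s+r_n\Gamma)\le C\Gamma$. Then complete the square.

Let $F(y)=s[\log(n/s)+\pi\sqrt{y/3}-\frac12\log y]$, which increases on $[1,\infty)$. Lemma 3, (10) and (11) yield

$$
-C(B+r_ns\sqrt Y)\le\delta-F(Y)\le Cs\qquad(Y\ge1). \tag{12}
$$

If $Y<1$, evaluating $R$ at $\sqrt{n/s}$ gives $\delta\le F(1)+Cs$.

By Lemma 1, $Y=\Lambda+O_P(1)$ and $B=O_P(s)$. Hence $\delta=F(\Lambda)+O_P(s)$, and in particular $\delta/(s\log(n/s))\to1$ in probability. By (F1) and (F2), $M=\delta+O_P(\sqrt{s\log(n/s)})$. This proves (4).

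*Step 2: the fluctuation due to the signal.* Define

$$
\bar G=\sum_j\tilde{\mathbb E}G_j,\qquad \bar R(t)=4\lambda b_nt^2+\bar G(t).
$$

Let $t_*$ minimize $\bar R$, and put $d_*=\bar R(t_*)$. Both numbers are deterministic.

Since $\sum_j\tilde{\mathbb E}L_j=n$ and $\tilde{\mathbb E}B\le Cs$, the nonincreasing function $\bar G$ satisfies (9) with $Cs$ in place of $B$. So (10) and (11) hold for $\bar R$, with $b_n$ in place of $Y$. Comparing them at $t_*$ gives $(z-z^{-1})^2\le C(\Lambda^{-1/2}+r_n)\to0$. Therefore

$$
t_*^2\sim\frac{\pi n}{s\sqrt{48\Lambda}},\qquad \sigma_*:=4\lambda t_*^2\sim\sigma .
$$

Put $\xi_1=G(t_*)-\bar G(t_*)$ and $\xi_2=t_*(G'(t_*)-\bar G'(t_*))$. Convexity permits differentiation under the expectation. It also gives $t|G_j'(t)|\le2(G_j(t/2)-G_j(t))$. By (8), both $t_*|G_j'(t_*)|$ and $|G_j(t_*)-(|\alpha_j|+|\alpha_{j+1}|)\log t_*|$ are then at most

$$
C\big(1+L_j/t_*^2+\log_+(t_*^2/L_j)\big).
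$$

Under $\tilde{\mathbb P}$, this quantity has second moment $O(\Lambda)$. The numbers $|\alpha_j|$ are deterministic, so Lemma 1(a) gives $\mathbb E\xi_1^2+\mathbb E\xi_2^2\le Cs\Lambda$.

Since $\bar R'(t_*)=0$, we have

$$
R(t_*)=d_*+\sigma_*(Y-b_n)+\xi_1,\qquad t_*R'(t_*)=2\sigma_*(Y-b_n)+\xi_2 .
$$

Let $\Phi(t)=R(t)-C_1t\sqrt W$. The function $\Phi(t)-Wt^2$ is convex, so $\inf\Phi\ge\Phi(t_*)-\Phi'(t_*)^2/(4W)$. As $t_*^2W=\sigma_*Y$, Lemma 3 gives

$$
0\le R(t_*)-\delta\le C\Big(1+\sqrt{\sigma_*Y}+\frac{\sigma_*(Y-b_n)^2}{Y}+\frac{\xi_2^2}{\sigma_*Y}\Big).
$$

Thus there is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C\sqrt{s\Lambda}$, such that

$$
|\delta-d_*-\sigma_*(Y-b_n)|\le C\sigma\frac{(Y-b_n)^2}\Lambda+\Xi\qquad\text{if }\ \Lambda/2\le Y\le2\Lambda. \tag{13}
$$

By (6), $\sqrt{s\Lambda}=o(\sigma\omega)$. With Lemma 1(b), this gives

$$
\delta=d_*+\sigma(Y-b_n)+o_P(\sigma\omega). \tag{14}
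$$

*Step 3: the fluctuation due to the matrix.* Consider a jump of sign $\alpha$ and an adjacent plateau of length $L$. For $1\le k\le L/2$, take the indicator of the $k$ points of the plateau nearest to the jump. Multiply it by $\alpha$ if the plateau is on the right of the jump, and by $-\alpha$ otherwise. The directional derivative of the TV seminorm along this vector is $-1+1=0$.

These vectors therefore generate a cone $\mathcal D_0\subset\mathcal D$. It is an orthogonal product of $2s$ cones of the type in (F4), with $K=\lfloor L/2\rfloor$. Its intrinsic volume variable $V_0$ and statistical dimension $\delta_0$ satisfy

$$
s\log(n/s)-CB\le\delta_0\le\delta,\qquad \operatorname{Var}V_0=\delta_0+O(s).
$$

By (2) and (3),

$$
\Big|\sqrt{\operatorname{Var}V+2\delta}-\sqrt{\operatorname{Var}V_0+2\delta_0}\Big|\le2\sqrt{\delta-\delta_0}.
$$

All variances here are conditional on $x$. Step 1 now shows that $\operatorname{Var}V/(s\log(n/s))\to1$ in probability. By (F1) and (F3), the conditional law of $(M-\delta)/\sqrt{s\log(n/s)}$ given $x$ converges in probability to $\mathcal N(0,1)$. This variable is therefore asymptotically independent of $(Y-b_n)/\omega$.

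*Step 4: conclusion.* Let $w_n=\sqrt{s\log(n/s)}+\sigma\omega$, and pass to a subsequence along which $\sigma\omega/w_n$ converges. By (14), Lemma 1(b) and Step 3, the variables $(M-d_*)/w_n$ and $\Theta/w_n$ have the same limit law.

This law has no atoms, and its support is $\mathbb R$. For the Landau law and the Poisson series, this holds because they are infinitely divisible with jumps of infinite variation [16, Thms. 24.10 and 27.4]. Hence the medians converge and the distribution functions converge uniformly. This proves the theorem, and also shows that

$$
\Psi=d_*+O(w_n). \tag{15}
$$

∎

### B. Proof of Theorem 2 and the Corollary

*Part (i).* The hypotheses give $\lambda\to0$ and $\sigma^2\gg\Psi$. By (4) and (15), $\Psi=F(\Lambda)+O(s)$ and $\Psi=d_*+O(\sigma)$. Put

$$
y=\frac\Delta\sigma+\frac{3\Delta^2}{\pi^2s^2},\qquad \varphi(u)=\frac{\pi s}{\sqrt3}\big(\sqrt{\Lambda+u}-\sqrt\Lambda\big).
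$$

Then $\varphi(y)=\Delta$, $y\to\infty$ and $\lambda y=O(m^2/n)\to0$.

Fix $0<\varepsilon<1/2$. We claim that, outside an event of probability $o(1/y)$,

$$
(\delta-\Psi)_+=\varphi\big((Y-\Lambda)_+\big)+o(\Delta)\quad\text{uniformly for }|Y-\Lambda|\le y/\varepsilon. \tag{16}
$$

First suppose that $y\le\Lambda^{3/4}$. Then $\Delta\sim\sigma y$, and $\varphi(u)\sim\sigma u$ for $0<u\le y/\varepsilon$. By Markov's inequality, $\mathbb P(\Xi>\sigma)\le C\Lambda/\sqrt s=o(1/y)$. So (16) follows from (13).

Now suppose that $y>\Lambda^{3/4}$. Then $\Delta\gg s$, and Lemma 1(a) gives

$$
\mathbb P(B>\sqrt{s\Delta})\le e^{Cs-\sqrt{s\Delta}/4}=o(\Delta^{-2})=o(1/y).
$$

For $\Lambda\le Y\le\Lambda+y/\varepsilon$, concavity of $\varphi$ gives $s(\sqrt Y-\sqrt\Lambda)=O(\Delta)$. Hence $s\log(Y/\Lambda)$ and $r_ns\sqrt Y$ are $o(\Delta)$, and (12) gives (16). For $Y<\Lambda$, Step 1 gives $\delta\le\Psi+O(s)$. The claim is proved.

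Since $\varphi(u)/\sqrt u$ increases,

$$
\varphi((1-\varepsilon)y)\le\sqrt{1-\varepsilon}\,\Delta,\qquad \varphi((1+\varepsilon)y)\ge\sqrt{1+\varepsilon}\,\Delta .
$$

Suppose that $|\delta-m|\ge\varepsilon\Delta/4$. By (F1) and (F2), the events $M>m$ and $\delta>m$ then disagree with conditional probability at most $C\exp(-c\varepsilon^2\Delta^2/m)$. This is $o(1/y)$, because $\Delta^2/m\ge c\Delta/\sigma$ and $y\le C(\Delta/\sigma)^2$. Combining this with (16) and Lemma 1(c), we obtain

$$
\frac1{1+\varepsilon}-\varepsilon-o(1)\le y\,\mathbb P(M>m)\le\frac1{1-\varepsilon}+o(1).
$$

Let $\varepsilon\downarrow0$.

*Part (ii).* Step 1 shows that, uniformly over all signals with $s$ jumps,

$$
\delta=(1+O(r_n))\,\pi\sqrt{2n\lambda Y/3}+O(s\log(n/s)). \tag{17}
$$

Put $k=3m^2/(2\pi^2n)$. Then $\delta/m=(1+o(1))\sqrt{\lambda Y/k}+o(1)$. For small fixed $\varepsilon>0$, (F1) and (F2) give

$$
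\tfrac12\mathbb P\big(\lambda Y\ge(1+\varepsilon)k\big)\le\mathbb P(M>m)\le\mathbb P\big(\lambda Y\ge(1-\varepsilon)k\big)+Ce^{-c\varepsilon^2m}.
$$

We have $k\to\infty$, $\limsup k/s<1$ and $k/\lambda=3m^2/(\pi s)^2\gg\log^2(n/s)$. So Lemma 1(d) applies on both sides. Moreover,

$$
k\log\frac k\lambda\sim\frac{3m^2}{\pi^2n}\log\frac ms\le Cm\sqrt{\frac sn}\log\frac ns=o(m).
$$

The exponential term is therefore negligible. Let $\varepsilon\downarrow0$.

*The Corollary.* Take $m=\lfloor(1-\varepsilon)\pi\sqrt{2ns/3}\rfloor$ and $u=\varepsilon\sqrt m$. Part (ii) gives $\mathbb P(M>m)=e^{-o(m)}>e^{-u^2/2}$. Hence $m\le(\sqrt{\Psi^\sharp}+u)^2+1$, and the lower bound follows as $\varepsilon\downarrow0$.

For a fixed signal, (1) holds with any upper bound on $\delta$ in place of $\bar\Psi$ [17, Cor. 3.5]. By (17) and $\lambda Y\le s$, every signal has $\delta\le(1+o(1))\pi\sqrt{2ns/3}$. This gives the upper bound. ∎

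### C. Proof of Lemma 1

*(a)* Let $\Sigma_r$ be a sum of $r$ independent geometric lengths. Conditioning the geometric model on total length $n$ gives the uniform composition.

Take a set $\mathcal J$ of at most $s/2+1$ indices, and put $r=s+1-|\mathcal J|\ge s/2$. The law of $(L_j)_{j\in\mathcal J}$ under $\mathbb P$, relative to its law under $\tilde{\mathbb P}$, has density at most

$$
\frac{\max_l\mathbb P(\Sigma_r=l)}{\mathbb P(\Sigma_{s+1}=n)}\le C. \tag{18}
$$

Indeed, $\mathbb P(\Sigma_r=l)=p\,\mathbb P(\mathrm{Bin}(l-1,p)=r-1)$, and Stirling's formula shows that the numerator and denominator both have order $p/\sqrt s$.

Now split the indices into two such sets and apply Cauchy–Schwarz. The second-moment bound follows from independence under $\tilde{\mathbb P}$. So does the exponential bound, because $\tilde{\mathbb P}(L_j\le l)\le pl$ implies $\tilde{\mathbb E}\sqrt{n/(sL_j)}\le C$.

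*(b)* Write $Y=\sum_jX_j$, where $X_j=\kappa_j/(\lambda L_j)$. We first work under $\tilde{\mathbb P}$. The $X_j$ are then independent, and

$$
\tilde{\mathbb P}(X_j>u)\le C/(su)\qquad(u>0). \tag{19}
$$

Suppose that $\lambda_0=0$. Then $\sum_j\tilde{\mathbb P}(X_j>u)\sim sp/(2\lambda u)\to1/u$. By (19), $\sum_j\tilde{\mathbb E}[X_j^2;X_j\le\varepsilon]\le C\varepsilon$. Also,

$$
\sum_j\tilde{\mathbb E}[X_j;X_j\le1]=\frac{(s-1)p}{2\lambda}\sum_{l\ge1/\lambda}\frac{(1-p)^{l-1}}l+o(1)=\log s+O(1).
$$

The classical convergence criterion for null arrays [18, Ch. 15] applies. After a centering $\Lambda+O(1)$, the limit is infinitely divisible, with Lévy measure $u^{-2}du$ on $(0,\infty)$ and no Gaussian part. This is the Landau law up to a shift, which we absorb in $b_n$.

Suppose that $\lambda_0>0$. We take

$$
b_n=\tilde{\mathbb E}Y=\frac{s+1}s\cdot\frac{\log(1/p)}{1-p}=\Lambda+O(1).
$$

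If $\lambda_0<\infty$, fix $l_0$. For $l\le l_0$, the numbers of indices with $\kappa_j=1$ and $L_j=l$ converge, together with their means, to independent Poisson variables of mean $\lambda_0$. The remaining part of $Y$ has variance $O(1/l_0)+o(1)$. Letting $l_0\to\infty$ gives the series $Z$.

If $\lambda_0=\infty$, then $\lambda Y$ is a sum of independent variables bounded by $1$. Its variance is asymptotic to $\lambda\sum_l l^{-2}=\lambda\pi^2/6\to\infty$, so Lindeberg's theorem applies.

To pass to $\mathbb P$, run a Pólya urn with $s+1$ colors, starting with one ball of each. When the urn holds $N$ balls, the color counts form a uniform composition of $N$. Let $Y(N)$ be the resulting value of $Y$, with $\lambda$ and the $\kappa_j$ held fixed. Then $Y(N)$ is nonincreasing in $N$, and its conditional expected decrease in one step is

$$
\sum_j\frac{L_j}N\cdot\frac{\kappa_j}{\lambda L_j(L_j+1)}\le\frac{Y(N)}N .
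$$

Hence $\mathbb E[1-Y(N')/Y(N)]\le(N'-N)/N$ for $N\le N'$.

Now choose $N$ independently of the urn, with the law of $\Sigma_{s+1}$. The counts at that time follow $\tilde{\mathbb P}$, and $N/n=1+O_P(s^{-1/2})$. Therefore $Y(n)-Y(N)=O_P(\Lambda/\sqrt s)$, which is $o_P(\omega)$ by (6).

*(c)* Put $v=y^{2/3}$. By (19) and the truncated mean computed in (b),

$$
\sum_j\tilde{\mathbb E}\min(X_j,v)=\Lambda+O(\log y),\qquad \sum_j\tilde{\mathbb E}\min(X_j,v)^2\le Cv.
$$

By (a) and Chebyshev's inequality, $\sum_j\min(X_j,v)=\Lambda+O(y^{0.9})$ except with probability $Cv/y^{1.8}=o(1/y)$. By (18) and (19), the probability that two of the $X_j$ exceed $v$ is at most $C/v^2=o(1/y)$. Outside these events,

$$
Y=\Lambda+\max_jX_j+O(y^{0.9}).
$$

This proves the bound on the lower tail.

For integers $1\le l\ll n/s$, we have $\mathbb P(L_j\le l)=1-\binom{n-1-l}s/\binom{n-1}s\sim sl/n$. So if $u\sim y$, then $\sum_j\mathbb P(X_j>u)\sim1/y$. Pairs of exceedances have total probability $O(y^{-2})$. Bonferroni's inequalities give $\mathbb P(\max_jX_j>u)\sim1/y$, as required.

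*(d)* We may assume that $k$ is an integer. Monotonicity in the urn gives

$$
\tilde{\mathbb P}(\lambda Y\ge k)\ge\mathbb P(\Sigma_{s+1}\le n)\,\mathbb P(\lambda Y\ge k),
$$

and $\mathbb P(\Sigma_{s+1}\le n)\to1/2$. So it suffices to prove the upper bound under $\tilde{\mathbb P}$.

Plateaus longer than $n/s$ contribute at most $4\lambda$ to $\lambda Y$. Let $H$ be the contribution of the others. For $\vartheta>0$ we have $e^{\vartheta/l}-1\le\vartheta/l+e^\vartheta/l^2$, and hence

$$
\log\tilde{\mathbb E}e^{\vartheta H}\le C\lambda\sum_{l\le n/s}(e^{\vartheta/l}-1)\le C\lambda\big(\vartheta\log(n/s)+e^\vartheta\big).
$$

Chernoff's bound with $e^\vartheta=k/\lambda$ gives the upper estimate.

For the lower estimate, require exactly $k$ interior plateaus to have length $1$, each with $\kappa_j=1$, and all other plateaus to have length at least $2$. This event has probability

$$
2^{-k}\binom{s-1}k\frac{\binom{n-s-2}{s-k}}{\binom{n-1}s}\ge\Big(\frac{(s-1)(s-k)}{2kn}\Big)^ke^{-C\lambda}=\exp\Big(-k\log\frac k\lambda-O(k)\Big).
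$$

∎

### D. Proof of Lemma 2

The squared distance from $g$ to $t\mathcal K$ splits over the plateaus. Fix a plateau of length $L$, and put $(a,b)=(\alpha_j,\alpha_{j+1})$. Its contribution is the minimum of $\sum_{i=1}^L\theta_i^2$ subject to

$$
\theta_i=g_i-w_i+w_{i-1},\qquad w_0=at,\quad w_L=bt,\quad|w_i|\le t .
$$

With $\beta=(a-b)t/L$, we have

$$
\sum_i\theta_i^2=\sum_i(\theta_i-\beta)^2+2\beta\sum_i g_i+4\kappa_jt^2/L .
$$

From now on $\theta$ is the minimizer, and we define $G_j(t)=\mathbb E\sum_i(\theta_i-\beta)^2$. This gives the decomposition of $R$. By symmetry, $G_j$ depends only on $(L,\kappa_j)$.

Subtract from $w$ the linear interpolation of its end values. This shows that $G_j(t)=\mathbb E\operatorname{dist}^2(g,t\mathcal K')$ for a compact convex set $\mathcal K'\subset\mathbb R^L$ containing $0$. Convexity, monotonicity and $0\le G_j\le L$ follow. Differentiability follows from $\operatorname{dist}^2(g,t\mathcal K')=t^2\operatorname{dist}^2(g/t,\mathcal K')$.

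*Step 1: level sets.* For $\mu>0$, let $U(\mu)=\sum_i(\theta_i-\mu)_+$. Give each interval $I\subset\{1,\dots,L\}$ the score

$$
\sum_{i\in I}(g_i-\mu)-2t+(1+a)t\,\mathbf 1_{1\in I}+(1-b)t\,\mathbf 1_{L\in I}. \tag{20}
$$

Then $U(\mu)$ is the largest total score of a family of disjoint intervals. Indeed, by telescoping, the score of $I$ is at most $\sum_{i\in I}(\theta_i-\mu)$. Equality holds for the maximal intervals of $\{i:\theta_i>\mu\}$, because optimality forces $w_i=t\operatorname{sgn}(\theta_i-\theta_{i+1})$ whenever $\theta_i\ne\theta_{i+1}$.

Moreover, for $\nu\ge0$,

$$
\sum_i(\theta_i-\nu)_+^2=2\int_\nu^\infty U(\mu)\,d\mu. \tag{21}
$$

The same statements hold for $-\theta$, with $(g,a,b)$ negated.

Let $\rho_K=\max_{0\le k\le K}\sum_{i\le k}(g_i-\mu)$, extending the Gaussian sequence when necessary. The exponential martingale gives $\mathbb P(\rho_\infty>u)\le e^{-2\mu u}$. Kac's formula [19] states that $\mathbb E\max_{0\le k\le K}S_k=\sum_{k=1}^K\mathbb E(S_k)_+/k$ for a random walk $S_k$ with integrable steps. With $\zeta$ standard normal, it yields

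$$
2\int_\nu^\infty\mathbb E\rho_K\,d\mu=\sum_{k=1}^K\frac{\mathbb E(\zeta-\nu\sqrt k)_+^2}k=\frac12\log_+\min(K,\nu^{-2})+O(1). \tag{22}
$$

*Step 2: the bulk.* Let $T_L$ be the largest total score when the two boundary terms of (20) are omitted. Then

$$
0\le\mathbb ET_{L+L'}-\mathbb ET_L-\mathbb ET_{L'}\le4te^{-2\mu t}.
$$

The lower bound comes from joining two families. For the upper bound, consider an interval that straddles the cut. It can be split at cost $2t$. It can be deleted at no cost unless one of the two walks leaving the cut exceeds $t$, which has probability at most $2e^{-2\mu t}$.

By Fekete's lemma, $\ell(\mu)=\lim_L\mathbb ET_L/L$ exists, and

$$
L\ell(\mu)-4te^{-2\mu t}\le\mathbb ET_L\le L\ell(\mu).
$$

Define $\gamma(t)=4\int_0^\infty\ell(\mu)\,d\mu$. Then

$$
2\int_0^\infty\mathbb ET_L\,d\mu=\tfrac12\gamma(t)L+O(1). \tag{23}
$$

To estimate $\ell$, we use the exponential martingale argument familiar from queues with a finite buffer. Put

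$$
Q_i=\max_{0\le k\le i}\Big(T_k+\sum_{k<l\le i}(g_l-\mu)\Big)-T_i .
$$

Considering the last interval of an optimal family shows that

$$
O_i:=T_i-T_{i-1}=(Q_{i-1}+g_i-\mu-2t)_+,
$$

and that $Q_i$ is $Q_{i-1}+g_i-\mu$ clipped to $[0,2t]$. With $O_i'=(\mu-g_i-Q_{i-1})_+$, we therefore have

$$
Q_{i-1}+g_i-\mu=Q_i+O_i-O_i',
$$

$$
e^{2\mu(Q_{i-1}+g_i-\mu)}=e^{2\mu Q_i}+e^{4\mu t}(e^{2\mu O_i}-1)-(1-e^{-2\mu O_i'}).
$$

Take expectations, average over $i\le L$, and let $L\to\infty$. By the first identity, the averages of $\mathbb EO_i$ and $\mathbb EO_i'$ tend to $\ell$ and $\ell+\mu$. Since $\mathbb Ee^{2\mu(g_i-\mu)}=1$, the second identity shows that the averages of $e^{4\mu t}\mathbb E(e^{2\mu O_i}-1)$ and $\mathbb E(1-e^{-2\mu O_i'})$ differ by $o(1)$. Hence $e^{4\mu t}\ell\le\ell+\mu$.

For the reverse inequality, let $\mu\le1$. Given the past, each of $O_i$ and $O_i'$ has the form $O=(\zeta+v)_+$ with $v\le1$. The size-biased law of $O$ has density proportional to $ue^{vu-u^2/2}$ on $u>0$, which increases stochastically with $v$. Thus $\mathbb E[O^2e^{2O}]\le C\,\mathbb EO$. Taylor's formula and Jensen's inequality now give

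$$
\mathbb E(e^{2\mu O}-1)\le2\mu e^{C\mu}\,\mathbb EO,\qquad \mathbb E(1-e^{-2\mu O})\ge2\mu\,\mathbb E[Oe^{-2\mu O}]\ge2\mu e^{-C\mu}\,\mathbb EO .
$$

So $\ell+\mu\le e^{4\mu(t+C)}\ell$. Altogether,

$$
4\int_0^1\frac{\mu\,d\mu}{e^{4\mu(t+C)}-1}\le\gamma(t)\le4\int_0^\infty\frac{\mu\,d\mu}{e^{4\mu t}-1}=\frac{\pi^2}{24t^2}.
$$

The left side is positive and equals $\pi^2/(24(t+C)^2)-O(e^{-t})$. This proves (7) for a suitable $C_0$.

*Step 3: long plateaus, $L\ge t^2$.* Let $\rho_K'$ be the analogue of $\rho_K$ read from the right end, and put $e_+=\mathbf 1_{a=1}+\mathbf 1_{b=-1}$. We claim that

$$
\mathbb E\sum_i(\theta_i)_+^2=\tfrac12\gamma(t)L+e_+\log t+O(1). \tag{24}
$$

For the lower bound, let $K=\lfloor t^2/2\rfloor$. Choose intervals separately in the first $K$ points, the last $K$ points, and the middle. This gives

$$
\mathbb EU\ge e_+\mathbb E\rho_K+\mathbb ET_{L-2K}.
$$

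Integrate, and use (21)–(23) together with $K\gamma(t)=O(1)$.

For the upper bound, use $U\le T_L+4t$ when $\mu\le1/t$. When $\mu>1/t$, remove from an optimal family the intervals that touch an end. This gives

$$
U\le T_L+\big(\rho_\infty-(1-a)t\big)_++\big(\rho'_\infty-(1+b)t\big)_++\Big(\sum_ig_i-L\mu+2t\Big)_+,
$$

where the last term accounts for the whole plateau as a single interval. Apply $2\int_{1/t}^\infty\mathbb E(\cdot)\,d\mu$ to the terms after $T_L$.

- The last term contributes at most $\mathbb E(\sum_i g_i+2t)^2/L\le5$.
- An end counted by $e_+$ contributes $\log t+O(1)$, by (22).
- Any other end contributes $O(1)$, since $\mathbb E(\rho_\infty-t)_+\le e^{-2\mu t}/(2\mu)$.

This proves (24). Add the corresponding formula for $-\theta$, and subtract $4\kappa_jt^2/L=O(1)$. The result is (8).

*Step 4: short plateaus, $L<t^2$.* Here $\gamma(t)L=O(1)$. By monotonicity and Step 3,

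$$
G_j(t)\le G_j(\sqrt L)\le(|a|+|b|)\log t+C .
$$

For the lower bound, put $\nu=2t/L\ge|\beta|$. Then $(\theta_i-\beta)^2\ge(\theta_i-\nu)_+^2+(-\theta_i-\nu)_+^2$. We also have $\mathbb EU\ge e_+\mathbb E\rho_{\lfloor L/2\rfloor}$, and likewise for $-\theta$. By (21) and (22),

$$
G_j(t)\ge(|a|+|b|)\log(L/t)-C=(|a|+|b|)\Big(\log t-\log\frac{t^2}L\Big)-C .
$$

This completes the proof of (8). ∎

### E. Proof of Lemma 3

The upper bound holds because $t\mathcal K\subset\mathcal D^\circ$.

For the lower bound, we use the subgradient found in [5]. Let $w_*$ interpolate the jump signs linearly, with value $0$ at positions $0$ and $n$. Put $z_*=\Omega^Tw_*\in\mathcal K$. On plateau $j$, the vector $z_*$ equals $(\alpha_{j+1}-\alpha_j)/L_j$, and the entries of every $z\in\mathcal K$ sum to $\alpha_{j+1}-\alpha_j$. Hence $\langle z,z_*\rangle=\|z_*\|^2=W$ for all $z\in\mathcal K$.

Let $q=\mathcal P_{\mathcal D^\circ}g$. Then $q\in\tau\mathcal K$, where $\tau=\langle q,z_*\rangle/W$. Since $\tau\sqrt W$ is a 1-Lipschitz function of $g$, its variance is at most $1$. Set $t=\mathbb E\tau+4/\sqrt W$. By Chebyshev's inequality, with probability at least $7/8$,

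$$
0\le t-\tau\le8/\sqrt W\qquad\text{and}\qquad|\langle g,z_*\rangle|\le4\sqrt W .
$$

On this event $q+(t-\tau)z_*\in t\mathcal K$ by convexity, so

$$
\begin{aligned}
X&:=\operatorname{dist}^2(g,t\mathcal K)-\operatorname{dist}^2(g,\mathcal D^\circ)\\
&\le(t^2-\tau^2)W-2(t-\tau)\langle g,z_*\rangle\le16t\sqrt W+64 .
\end{aligned}
$$

By (3), $X\ge\mathbb EX-4\sqrt{\mathbb EX}$ with probability at least $3/4$. The two events intersect, and $t\sqrt W\ge4$. It follows that $R(t)-\delta=\mathbb EX\le C_1t\sqrt W$. ∎
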